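# Minimax Rates for Cellular Tree Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular tree is grown by cells that see their own data and nothing else, not even the sample size. Such trees can be consistent, but how fast they can learn has been open. We show that with median splits the optimal excess risk is the classical minimax rate with $n$ replaced by $n/\log\log n$, and that one rule with no tuning parameters attains it. The extra factor disappears when cuts may move slightly off the median.

## 1 Introduction

A tree classifier partitions the input space recursively and takes a majority vote in each leaf. The recursion is naturally parallel, since each cell can be handed to a separate processor with its share of the data. Biau and Devroye (2013) formalized this as the *cellular* model. Every cell runs the same program on the points it receives, and it is told neither the sample size $n$ nor its own depth.

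The usual consistent stopping rules need this missing information. Biau and Devroye showed that cellular trees can be consistent without it, but they left the speed of convergence open. They noted that their rule depends on the tuning of two parameters, and that

> there is absolutely no minimax theory of lower bounds for the rate with which cellular tree classifiers can approach the Bayes error.

We supply such a theory for Hölder regression functions under a margin condition. With smoothness $s$, margin exponent $a$ and dimension $d$, put $r=s(1+a)/(2s+d)$. The optimal rates are as follows.

| Class of rules | Optimal excess risk |
|---|---|
| Unrestricted (classical) | $n^{-r}$ |
| Cellular, with median splits | $(\log\log n/n)^{r}$ |
| Cellular, with cuts allowed off the median | $n^{-r}$ |

The rule behind the second row is universally consistent and does not need to know $s$ or $a$. The matching lower bound applies even to randomized rules that know both. We know of no earlier minimax bounds for the cellular model.

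## 2 Related Work

Biau and Devroye (2013) give two cellular classifiers that are consistent whenever the input has continuous marginals. One stops at random. The other is deterministic, divides each cell into $2^d$ children by median cuts, and looks ahead in its own subtree to decide when to stop. We use the second splitting scheme and also look ahead, with different tests.

Without the cellular constraint, the rate $n^{-r}$ is due to Audibert and Tsybakov (2007), whose bump construction we adapt. Near-optimal adaptive rates for trees are proved by Scott and Nowak (2006), Binev et al. (2014) and Xu et al. (2026), all of whom control the size of the tree globally. Online trees need not know the final sample size, but they use other global information. The forests of Denil et al. (2013) use depth, and those of Mourtada et al. (2017) use the number of points seen so far.

Our stopping rule has several known ingredients. It compares averages across scales, as in Lepski (1990), and asks for a significant majority, as in Balsubramani et al. (2019). It pools many weak signals over a range of thresholds, as in higher criticism (Donoho and Jin, 2004). To calibrate the pooled statistic we divide the data into structure and estimation points, taking the technique and its terminology from Denil et al. (2013).

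Iterated logarithms are also the cost of sequential testing of a sign (Farrell, 1964) and of adaptive nonparametric testing (Spokoiny, 1996). In our problem the cost remains when every parameter of the model class is known. The Ramsey argument that we use to reduce to rank rules follows Moran et al. (1985).

## 3 Cellular Trees with Validated Stopping

This section defines the model and our two rules. Pseudo-code is in Appendix A.

### 3.1 Tree Construction

The data are $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, where $X$ has continuous marginals. A cell receives a list of labelled points in their original order. Using only this list, and possibly fresh private randomness, it either stops or splits. All decisions are measurable. A cell that stops predicts the majority label, with ties going to $-1$.

A *cut* of $N$ points is an axis-parallel hyperplane through one of them. That point is dropped and the others go to their respective sides. A *median cut* passes through the point of rank $\lceil N/2\rceil$. A *split* cuts along the first coordinate, then cuts both pieces along the second, and so on, producing $2^d$ children. Cells with fewer than $2^{d+1}$ points always stop.

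A *median rule* is a cellular rule that uses only median cuts. Its stopping decision is arbitrary. A *rank rule* sees the inputs only through their coordinatewise ranks within the cell.

The *full median tree* is obtained by making median splits for as long as possible. Every cell can compute its own descendants in this tree.

### 3.2 Stopping Mechanism

For a set $B$ of sample points, let $N_B$ be their number and $S_B$ the sum of their labels. Put $\bar Y_B=S_B/N_B$ and $Z_B=S_B/\sqrt{N_B}$. The **structure points** $B^{\rm s}$ are those of odd rank in the first coordinate within $B$. The rest are its **estimation points**.

Consider a cell $A$ with $N$ points and majority label $\sigma$. The *validated rule* stops if the following three tests all pass, and otherwise makes a median split.

1. **Significance.** $Z_A^2\ge 32\log\log N$.

2. **Evenness.** Every descendant $B$ of $A$ satisfies
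$$|\bar Y_B-\bar Y_A|\le \tfrac12|\bar Y_A|+4\sqrt{\log N/N_B}.$$

3. **Validation.** For each $k\ge1$ and each $u\in\{1,2,4,\dots\}$ with $u\le\sqrt N$, *select* the descendants $B$ lying $k$ levels below $A$ for which $\sigma Z_{B^{\rm s}}\le-u$. The set $E$ of estimation points in the selected descendants must satisfy
$$\sigma S_E\ge-\lambda_A\sqrt{N_E},\qquad \lambda_A^2=8\log(Z_A^2\log N).$$

The first test rarely lets a cell stop on noise. The second finds any single region that differs strongly from the rest of the cell. The third finds regions of the opposite class that are too weak to detect one at a time. Structure points nominate these regions, and estimation points check the nominations jointly.

### 3.3 Off-Median Cuts

Our second rule uses the position of a cut to pass a number to the children.

Let $q=q(N)=2^{\lfloor\sqrt{\log_2N}\rfloor}$. Sort a list of $N$ points by the last coordinate. Among the $q$ lowest points, let $\alpha\in\{0,\dots,q-1\}$ be the sorted position of the one that came first in the original list. Define $\alpha'$ in the same way from the $q$ highest points. The *message* of the list is $(\alpha+\alpha')\bmod q$.

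To *split sending $m$*, make median cuts in the first $d-1$ rounds. In the last round, consider the cuts of each piece of $N'$ points that lie within $N'^{2/3}$ ranks of its median and leave two nonempty lists with message $m$. Take the one nearest the median, breaking ties downwards. If there is none, use the median.

The *countdown rule* depends on $s$ through $k(N)=\lfloor\log_2N/(2s+d)\rfloor$. A cell $A$ with $N$ points and message $M$ sets its counter to $\rho=\min\{M,k(N)\}$. It stops if $\rho=0$ and
$$|\bar Y_B-\bar Y_A|\le \frac{\log N}{\sqrt{N_B}}\tag{1}$$
for every nonempty subset $B$ of its points cut out by a rectangle. Otherwise it splits sending $\max\{\rho-1,0\}$.

Both of our rules are deterministic cellular rank rules.

## 4 Theory

Here we state the results and explain how they fit together. All proofs are in Appendix B.

Fix $L>0$, $0<s\le1$ and $0<a\le1/s$, with $a<1/s$ if $d=1$. Let $\mathcal P$ be the class of laws for which $X=(T_1(U^{(1)}),\dots,T_d(U^{(d)}))$, with each $T_k$ strictly increasing, and:

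- $U$ has a positive density $p$ on $[0,1]^d$.
- Both $\log p$ and $f(u)=\mathbb E[Y\mid U=u]$ are Hölder with exponent $s$ and constant $L$ in the maximum norm.
- $\mathbb P(0<|f(U)|\le t)\le Lt^a$ for all $t>0$.

The maps $T_k$ express that the units of measurement are unknown. If they were known, a cell could estimate $n$ from the spacing of its points.

The excess risk of a classifier $g_n$ over the Bayes classifier is
$$\mathcal E_n=\mathbb E\big[\,|f(U)|\,\mathbb I\{g_n(X)\ne\operatorname{sign}f(U)\}\big].$$
Write $\beta=s/(2s+d)$, so that $r=\beta(1+a)<1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,s,a,L$.

**Theorem 1.** *The validated rule is consistent for every distribution whose input has continuous marginals. For every class $\mathcal P$ as above and all $n\ge3$, it satisfies*
$$\sup_{\mathcal P}\mathcal E_n\le C\left(\frac{\log\log n}{n}\right)^{r}.$$

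The proof starts with the shape of the cells, measured in the coordinates $U$.

**Proposition 2.** *For a law in $\mathcal P$ and large $n$, the following holds with probability at least $1-1/n$. Take any tree in which each cut of $N$ points is within $N^{2/3}$ ranks of the median. If $n2^{-dj}\ge n^\beta$, then every cell of depth $j$ has $(1+o(1))n2^{-dj}$ points, mass $(1+o(1))2^{-dj}$, and all sides $\asymp2^{-j}$.*

Next we show that a cell with a clear, even signal stops.

**Proposition 3.** *Fix the inputs of a cell with $N\ge2^{d+1}$ points. Suppose its labels are independent, and $\sigma_0\mathbb EY_i\in[t,5t/4]$ for all $i$, for some sign $\sigma_0$ and $t>0$. If $Nt^2\ge128\log\log N$, then the validated rule stops at this cell and predicts $\sigma_0$ with probability at least $1-C/(Nt^2)$.*

Let $j(t)$ be the first depth at which the side bound of Proposition 2 guarantees that $f$ varies by at most $t/10$ over each cell. Proposition 3 handles a point $x$ whose branch reaches depth $j(|f(x)|)$. Call $x$ *cut short* if its leaf has smaller depth. These points take most of the work.

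**Proposition 4.** *Let $\Delta=(C_1\log\log n/n)^\beta$, with $C_1$ a sufficiently large constant. Points that are cut short and have $|f|>\Delta$ contribute $O(\Delta^{1+a})$ to the excess risk of the validated rule, uniformly over $\mathcal P$.*

Our second result shows that no stopping rule removes the iterated logarithm.

**Theorem 5.** *For every median rule, possibly randomized and possibly depending on $d,s,a,L$, there are infinitely many $n$ such that*
$$\sup_{\mathcal P}\mathcal E_n\ge c\left(\frac{\log\log n}{n}\right)^{r}.$$
*For rank rules this already holds with $X$ uniform on $[0,1]^d$.*

The proof considers how often cells of each size stop on pure noise. If they stop often, a branch is likely to end before it reaches a small isolated feature. If they seldom stop, then at a different sample size the same cells split straight through such a feature. The first case requires that stopping decisions along a branch be weakly correlated.

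**Proposition 6.** *Run a median rank rule on $2^{dJ}-1$ uniform inputs with independent fair labels. Let $p_i$ be the probability that the rule stops on $2^{di}-1$ such points. Let $I$ be a set of indices $i$ for which this size occurs in the full median tree. For an independent uniform point $x$, the probability that none of the cells of these sizes containing $x$ would stop is at most $C/\sum_{i\in I}p_i$.*

The following reduction extends the lower bound to all median rules.

**Proposition 7.** *Given a median rule, $\bar n$ and $\varepsilon>0$, there are strictly increasing maps $T_1,\dots,T_d$ and a median rank rule with the following property. Whenever $U$ is uniform and $n\le\bar n$, the excess risks of the given rule on $(T(U),Y)$ and of the rank rule on $(U,Y)$ differ by at most $\varepsilon$.*

Finally, freedom in the position of the cuts restores the classical rate.

**Theorem 8.** *The countdown rule satisfies $\sup_{\mathcal P}\mathcal E_n\le Cn^{-r}$. Every classifier, cellular or not, satisfies $\sup_{\mathcal P}\mathcal E_n\ge cn^{-r}$ for large $n$.*

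The root reads a uniformly random message, which is almost always larger than $k(n)$. It therefore starts the counter at the right depth, and its descendants count down. Test (1) limits the damage when the root's message happens to be small. With high probability, each cut of $N$ points moves by only $N^{o(1)}$ ranks.

## 5 Discussion and Future Work

We have determined the minimax rate of cellular trees on Hölder classes with a margin condition. With median splits, a cell's ignorance of $n$ costs a factor of $\log\log n$ in sample size, and ignorance of the smoothness and margin costs nothing further. With freely placed cuts, the cellular constraint costs only a constant.

Theorem 5 cannot hold for every large $n$. Along a sufficiently sparse sequence of sample sizes fixed in advance, the size of a cell identifies $n$, and a median rule can stop at the ideal depth.

The countdown rule uses $s$ and the order of the list, while the validated rule uses neither. We do not know whether a cellular rule that ignores the order can attain $n^{-r}$ throughout our range. Smoothness above one, and median cuts with data-dependent directions, are also outside our analysis.

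## A Algorithm pseudo-code

```
Validated(A):
    if |A| < 2^(d+1): return Leaf(majority of A)
    build the full median tree below A
    if Significance(A) and Evenness(A) and Validation(A):
        return Leaf(majority of A)
    return Node(Validated(B) for B in MedianSplit(A))

Countdown(A):
    if |A| < 2^(d+1): return Leaf(majority of A)
    rho = min(Message(A), k(|A|))
    if rho = 0 and A passes test (1):
        return Leaf(majority of A)
    return Node(Countdown(B) for B in SplitSending(A, max(rho - 1, 0)))
```

## B Proofs

### B.1 A note on notation

Logarithms are natural unless a base is shown, and $n$ is large throughout. For rank rules we take $X=U$, and $\mu$ denotes its law. We identify a cell both with its open rectangle and with the sample points inside it. Dropped points lie on boundaries, so the two descriptions agree. A cell *would stop* if its stopping test passes, whether or not the algorithm reaches it.

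For a sum $S$ of $N$ independent signs, Hoeffding's inequality gives
$$\mathbb P(S-\mathbb ES\ge y\sqrt N)\le e^{-y^2/2}.\tag{2}$$
The margin condition gives
$$\int|f|\,\mathbb I\{|f|\le t\}\,d\mu\le Lt^{1+a}.\tag{3}$$
Since $r<1$, events of probability $O(1/n)$ can be ignored in the rate bounds. The full median tree on $N$ points has nonempty leaves, and hence at most $2N$ cells.

### B.2 Preliminaries

The next lemma collects standard facts about median trees.

**Lemma 9.** *In the full median tree:*

1. *A cell $A$ of depth $j$ has $N_A+1$ equal to $(n+1)2^{-dj}$ rounded up or down.*
2. *Condition on the rectangles down to depth $j$ and the indices of the points they hold. The points in the cells of depth $j$ are then independent, each with the law of $(X,Y)$ conditioned on its rectangle.*
3. *Given the earlier cuts, the share $\omega$ of the mass that a cut gives to one side satisfies $\mathbb E\max(\omega,1-\omega)\le3/4$.*

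*Proof.* A median cut divides $N+1$ into its two rounded halves, which gives the first claim.

Given the dropped point and the indices on each side, the only constraint on each remaining point is that it lies on its side. This gives the second claim by induction.

The share $\omega$ is a uniform order statistic. Up to exchanging sides, it is $\mathrm{Beta}(b,b)$ or $\mathrm{Beta}(b,b+1)$ with $b\ge2$. In both cases $\mathbb E(\omega-\frac12)^2=1/(8b+4)<1/16$, which gives the third claim. ∎

### B.3 Proof of Proposition 2

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For rectangles they imply that, with probability at least $1-1/n$, every rectangle $B$ satisfies
$$|N_B-n\mu(B)|\le C\big(\sqrt{N_B\log n}+\log n\big).$$
While $N\ge n^\beta/2$, each cut therefore multiplies both the count and the mass by $\frac12+O(n^{-\beta/3})$. A branch has $O(\log n)$ such cuts, which proves the claims about counts and masses.

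Over a rectangle of diameter $D\le1$, the density varies by a factor of at most $e^{LD^s}$. A cut thus multiplies the side being cut by $\frac12+O(n^{-\beta/3})$ times a factor in $[e^{-LD^s},e^{LD^s}]$.

In particular, each piece keeps at least a fraction $e^{-L}/3$ of that side, and so at most $1-e^{-L}/3$. Every coordinate is cut once per level, so diameters decrease geometrically. The sum of $D^s$ along a branch is therefore bounded. Multiplying the factors shows that all sides are $\asymp2^{-j}$. ∎

### B.4 Proof of Proposition 3

Take $\sigma_0=1$ by symmetry, and put $K^2=Nt^2\le N$. By (2), $\bar Y_A\ge t/2$ except with probability $e^{-K^2/8}$. In that case the majority is $1$ and $Z_A^2\ge K^2/4$, so the significance test passes.

Except with probability $4/N$, every cell $B$ in the subtree, including $A$, has $|\bar Y_B-\mathbb E\bar Y_B|\le2\sqrt{\log N/N_B}$. Also $|\mathbb E\bar Y_B-\mathbb E\bar Y_A|\le t/4\le\bar Y_A/2$. The evenness test then passes.

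Fix $(k,u)$ and form $E$ with $\sigma=1$. Given the structure labels at that level, $E$ is fixed, and its labels are independent with positive means. Put $\lambda_0^2=8\log(K^2\log N/4)$. By (2),
$$\mathbb P\big(S_E<-\lambda_0\sqrt{N_E}\big)\le(K^2\log N/4)^{-4}.$$
There are $O(\log^2N)$ pairs $(k,u)$, and $\lambda_A\ge\lambda_0$ when $\bar Y_A\ge t/2$. The failure probabilities add up to at most $C/K^2$. ∎

### B.5 Proof of Proposition 4

Condition on inputs for which Proposition 2 holds. For $\Delta\le t\le1$ we have $2^{-j(t)}\asymp t^{1/s}$, so cells of depth $j(t)$ satisfy
$$Nt^2\asymp nt^{1/\beta}.\tag{4}$$
Set
$$K^2=C_1\log\log n,\qquad j^*=j(\Delta),\qquad \nu=n2^{-dj^*},\qquad \Delta_1=(\log n/n)^\beta.$$
For large $n$ we have $\Delta\le\Delta_1$, and
$$\nu\Delta^2\asymp K^2,\qquad \Delta_1\sqrt\nu\le C\sqrt{\log n},\qquad \Delta_1^{1+a}\le\Delta^{1+a}\log n.\tag{5}$$
The constants $c,C$ in this proof do not depend on $C_1$.

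Call a point *bad* if it is misclassified, is cut short and has $|f|>\Delta$. Its leaf has depth less than $j^*$ and has passed all three tests.

**Step 1: the signal is small throughout a leaf with a bad point.** Except with probability $4/n$, every cell $B$ has $|\bar Y_B-\mathbb E\bar Y_B|\le2\sqrt{\log n/N_B}$. Suppose this holds, and let the leaf $A$ contain a bad point $x$.

If $A$ is deeper than $j(\Delta_1)$, then $j(|f(x)|)>j(\Delta_1)$. Hence $|f(x)|<\Delta_1$, and $|f|\le2\Delta_1$ on $A$.

Otherwise, for $y\in A$, apply the evenness test to the cell of depth $j(\Delta_1)$ containing $y$. By (4),
$$|f(y)-\bar Y_A|\le\tfrac12|\bar Y_A|+C\Delta_1 .$$
At $y=x$ the left side is at least $|\bar Y_A|$, so $|\bar Y_A|\le2C\Delta_1$. Substituting back gives $|f|\le4C\Delta_1$ on $A$.

In both cases $\sup_A|f|\le C_2\Delta_1$ for a constant $C_2$. Call any cell with this property *low*. Lowness depends only on the inputs. It remains to bound the cost of bad points in low leaves, and we do so without conditioning on any event involving the labels.

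**Step 2: leaves that are significant by accident.** Define
$$G_A=\sum_{i\in A}|f(U_i)|,\qquad \gamma_A=G_A/\sqrt{N_A}\ge|\mathbb EZ_A|.$$
If $A$ would stop and $|Z_A|>2\gamma_A$, then $|Z_A-\mathbb EZ_A|\ge\sqrt{8\log\log N_A}$. At depths below $j^*$ we have $\log N_A\asymp\log n$, so this has probability at most $C(\log n)^{-4}$. By (3) and (5), summing over $O(\log n)$ depths, low leaves of this kind cost at most
$$C(\log n)^{-3}\Delta_1^{1+a}=O(\Delta^{1+a}).$$

Every remaining leaf has $|Z_A|\le2\gamma_A$. Together with the significance test, this gives
$$\gamma_A^2\ge\log\log n,\qquad \lambda_A^2\le\Lambda_A^2:=8\log(4\gamma_A^2\log n)\le C\gamma_A^2.\tag{6}$$

**Step 3: selection.** Call the cells of depth $j^*$ *blocks*. Each has $(1+o(1))\nu$ points, and $f$ varies by at most $\Delta/10$ on it. Choose a power of two $u$ between $0.3\Delta\sqrt{\nu/2}$ and $0.6\Delta\sqrt{\nu/2}$. Every ancestor of a block uses this threshold in its validation test.

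Fix a sign $\sigma$. A block is *opposed* if $\sigma f\le-\Delta/10$ throughout it, and *neutral* otherwise. On a neutral block $\sigma f\ge-0.2\Delta$. On a block containing a point with $\sigma f<-\Delta$, we have $\sigma f\le-0.9\Delta$. By (2) and (5), there is $\pi=e^{-cK^2}$ such that:

- A neutral block is selected with probability at most $\pi$.
- A block containing a point with $\sigma f<-\Delta$ is opposed, and is selected with probability at least $1-\pi$.

A bad point $x$ lies in a leaf with $\sigma=-\operatorname{sign}f(x)$. Thus bad points in low leaves whose blocks are not selected cost at most $C\pi\Delta_1^{1+a}$.

**Step 4: validation.** Fix a sign $\sigma$ and a low cell $A$ of depth less than $j^*$ with $\gamma_A^2\ge\log\log n$. Suppose it contains $b$ blocks. Let $R$ be the number of selected opposed blocks, and $F$ the number of selected neutral blocks. Let $D$ be the sum of $G_B$ over the selected neutral blocks. These variables depend only on structure labels, and
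$$\mathbb EF\le\pi b,\qquad \mathbb ED\le\pi G_A .$$

Each opposed block has at least $\nu/3$ estimation points. Given the structure labels, the mean of $\sigma S_E$ is therefore at most $-c_2K\sqrt\nu\,R+D$ for a constant $c_2>0$. Write its deviation from that mean as $\xi\sqrt{\nu(R+F)}$, with $\xi=0$ if $E$ is empty. Since $N_E\le\nu(R+F)$, the conditional probability that $\xi>y$ is at most $e^{-y^2/2}$.

Let $\mathcal S$ be the event that $A$ would stop with majority $\sigma$ and $|Z_A|\le2\gamma_A$. Put $V=\Lambda_A+\xi_+$. On $\mathcal S$, the validation test gives
$$c_2KR\le V\sqrt R+V\sqrt F+D/\sqrt\nu .$$
If $V\sqrt R\le c_2KR/2$, the first term can be absorbed on the left. Otherwise $1\le\sqrt R<2V/(c_2K)$. In either case,
$$R\,\mathbb I_{\mathcal S}\le C\Big(V\sqrt F+D/\sqrt\nu+V^2\,\mathbb I\{V>c_2K/2\}\Big).$$

By (6), the first term has mean at most $C\gamma_A\sqrt{\pi b}$. The second has mean at most $\pi G_A/\sqrt\nu$. For the third, note that
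$$V^2\,\mathbb I\{V>c_2K/2\}\le64\,e^{-c_2^2K^2/256}\,e^{V^2/32}$$
and
$$e^{V^2/32}\le e^{\Lambda_A^2/16}e^{\xi_+^2/16}=2\gamma_A\sqrt{\log n}\;e^{\xi_+^2/16}.$$
The last exponential has bounded mean. Since $\gamma_A\le\gamma_A\sqrt b\le CG_A/\sqrt\nu$, we obtain
$$\mathbb E[R\,\mathbb I_{\mathcal S}]\le Ce^{-cK^2}\sqrt{\log n}\;G_A/\sqrt\nu.\tag{7}$$

**Step 5: summation.** Every bad point not yet counted lies in a block counted by $R\,\mathbb I_{\mathcal S}$ for some $(A,\sigma)$. Such a block costs at most $C\Delta_1\nu/n$.

At any one depth, the sum of $G_A$ over low cells is at most $\sum_i|f(U_i)|\,\mathbb I\{|f(U_i)|\le C_2\Delta_1\}$. By (3), its mean over the inputs is at most $Cn\Delta_1^{1+a}$. Summing (7) over cells, signs and depths, and using (5), bounds the remaining cost by
$$Ce^{-cK^2}(\log n)^{3/2}\,\Delta_1\sqrt\nu\;\Delta_1^{1+a}\le C(\log n)^{3-cC_1}\Delta^{1+a}.$$
For large $C_1$, both this and the cost in Step 3 are $O(\Delta^{1+a})$. ∎

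### B.6 Proof of Theorem 1

**Rate.** By (3), points with $|f|\le\Delta$ cost at most $L\Delta^{1+a}$. Proposition 4 covers the other points that are cut short.

Suppose $t=|f(x)|>\Delta$ and $x$ is not cut short. Then $x$ is classified correctly if its cell of depth $j(t)$ would stop with the right majority. In that cell the label means have the sign of $f(x)$ and absolute values in $[0.9t,1.1t]$. By (4), Proposition 3 applies when $C_1$ is large, and the failure probability is at most $C/(nt^{1/\beta})$.

Summing over dyadic ranges of $t$, these points cost at most
$$\frac Cn\sum_{i\ge0}(2^i\Delta)^{1+a-1/\beta}\le\frac{C\Delta^{1+a}}{n\Delta^{1/\beta}}\le C\Delta^{1+a}.$$
The series converges because $r<1$. This proves the rate.

**Consistency.** Replace each coordinate by its distribution function. Almost surely this preserves the ranks and loses no information, so we may assume that the inputs lie in $[0,1]^d$. Let $U$ be a test input and $A_j$ its cell of depth $j$ in the full median tree. It suffices to show, for each $t>0$, that the probability that $|f(U)|\ge t$ and $g_n(U)\ne\operatorname{sign}f(U)$ tends to zero.

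Fix a large $N_0$, and let $j_1$ be the last depth at which all cells have at least $N_0$ points. They have at most $2^{d+1}N_0$. Next fix $\zeta\in(0,t/12)$ and a continuous $\tilde f$ with $\int|f-\tilde f|\,d\mu\le\zeta^2$.

By Lemma 9, each side of $A_j$ has mean length at most $(3/4)^j$. So there is a $j_0$, independent of $n$, such that $\tilde f$ varies by at most $\zeta$ on $A_{j_0}$ with probability at least $1-\zeta$. Given the sample, the $\mu$-averages of $|f-\tilde f|$ over the cells $A_j$ form a martingale. By Doob's and Markov's inequalities, with probability at least $1-3\zeta$,
$$\frac1{\mu(A_j)}\int_{A_j}|f-f(U)|\,d\mu\le3\zeta\qquad\text{for all }j_0\le j\le j_1 .\tag{8}$$

By Lemma 9 and (2), every $\bar Y_{A_j}$ with $j\le j_1$ is within $t/4$ of the $\mu$-average of $f$ on $A_j$, except with probability at most $\sum_{N\ge N_0}4e^{-Nt^2/32}$.

Suppose both events hold and $|f(U)|\ge t$. For $j_0\le j\le j_1$, the average $\bar Y_{A_j}$ has the sign of $f(U)$ and magnitude at least $t/2$. If $j<j_0$ and $A_j$ has the wrong majority, then $|\bar Y_{A_{j_0}}-\bar Y_{A_j}|\ge|\bar Y_{A_j}|+t/2$. For large $n$ this violates evenness, because $A_{j_0}$ holds a fixed fraction of the sample. Thus any stop by depth $j_1$ gives the right label.

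Finally, condition on $U$ and the rectangles down to depth $j_1$, with (8) holding. The labels in $A_{j_1}$ can be coupled to labels that have mean $f(U)$ and are independent of each other and of the inputs. The coupling fails with probability at most $CN_0\zeta$. By Proposition 3, this cell would stop except with probability $C/(N_0t^2)+CN_0\zeta$.

Let $n\to\infty$, then $\zeta\to0$, and then $N_0\to\infty$. ∎

### B.7 Proof of Proposition 6

Say that a cell with $2^{di}-1$ points has *level* $i$. The root has level $J$, and each split lowers the level by one. Let $\chi_A$ indicate that $A$ would stop, and let $\chi_i$ be this indicator for the cell of level $i$ containing $x$.

The ranks of uniform points in a rectangle have a law that does not depend on the rectangle. By Lemma 9, given the rectangles down to level $i$, the indicators at that level are independent with mean $p_i$. In particular $\mathbb E\chi_i=p_i$.

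Condition on the rectangle $A$ of level $i$ that contains $x$. Let $B$ range over its descendants $k$ levels below, and put $\omega_B=\mu(B)/\mu(A)$. Since $\omega^2+(1-\omega)^2\le\max(\omega,1-\omega)$, Lemma 9 gives $\mathbb E\sum_B\omega_B^2\le(3/4)^k$. Averaging over $x\in A$ and applying Cauchy–Schwarz,
$$\operatorname{Cov}(\chi_i,\chi_{i-k})=\mathbb E\Big[\chi_A\sum_B\omega_B(\chi_B-p_{i-k})\Big]\le(3/4)^{k/2}\sqrt{p_i\,p_{i-k}}.$$
Hence $\operatorname{Var}\sum_{i\in I}\chi_i\le C\sum_{i\in I}p_i$, and Chebyshev's inequality completes the proof. ∎

### B.8 Proof of Proposition 7

We use the product Ramsey theorem (Graham et al., 1990, Section 5.1). Fix $d$, $N$, $\ell$ and a finite number of colours, and colour all $d$-tuples of $N$-element subsets of $d$ sufficiently large finite sets. The theorem gives subsets of size $\ell$, one of each set, on which the colouring is constant.

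Let $\theta$ be the stopping probability of the given rule, as a function of the list. Draw a large finite set of independent uniform values for each coordinate. Consider the labelled lists of at most $\bar n$ points from the resulting grid that repeat no value in any coordinate. Almost surely each of them is a Lebesgue point of $\theta$ as a function of the inputs. Fix such a grid.

Colour each tuple of $N$-element subsets by the values of $\theta$, rounded to precision $\varepsilon'$, on all labelled lists using exactly those coordinate values. Apply the Ramsey theorem for $N=1,\dots,\bar n$ in turn. We obtain values $z^k_1<\dots<z^k_\ell$ in each coordinate $k$ on which the rounded $\theta$ depends only on ranks and labels. This defines a rank rule $\tilde\theta$.

Set $T_k(u)=z^k_{\max(1,\lceil\ell u\rceil)}+\zeta u$ with $\zeta>0$, which is strictly increasing. Except with probability $d\bar n^2/\ell$, no two inputs receive the same grid value in any coordinate. In that case, as $\zeta\to0$, the value of $\theta$ on any transformed sublist converges in mean to its value on the grid, by the Lebesgue point property. This holds for each of the at most $3^{\bar n}$ choices of a sublist and its labels.

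Both rules have the same full median tree. Use the same private random number for both at each cell. The probability that any stopping decision differs is then at most
$$d\bar n^2/\ell+3^{\bar n}(\varepsilon'+o(1))$$
as $\zeta\to0$, whatever the law of the labels. Choose $\ell$, $\varepsilon'$ and then $\zeta$ to make this less than $\varepsilon$. ∎

### B.9 Proof of Theorem 5

We show that for every large $m$ and every median rank rule, the bound holds with uniform inputs at some $n$ with $\log n\asymp m$. All constants and $o(1)$ terms are uniform over rules. Proposition 7, with $\bar n=\lceil e^{Cm}\rceil$ and $\varepsilon=1/\bar n$, then gives the theorem for every median rule.

**Step 1: the distributions.** For small $h$, let $\Delta=Lh^s/2$. Let $1/H$ be the largest integer with $2d(3h/H)^d\le L\Delta^a$. Since $0<sa<d$, we have $(h/H)^d\asymp\Delta^a$ and $H\ge6h$. With distances in the maximum norm, define
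$$Q=[0,h]^d+H\mathbb Z^d,\qquad \phi(u)=\big(1-\operatorname{dist}(u,Q)/h\big)_+^s .$$
For a sign $\sigma$ and a shift $v$, let
$$f(u)=\sigma\Delta\,\big[\phi(u-v)-\phi(u-v-3he_1)\big].$$
Each period holds two adjacent bumps of opposite signs, and $f$ vanishes elsewhere. Its Hölder constant is at most $2\Delta h^{-s}=L$. The unit cube contains a whole number of periods, and $a\le1/s$, so
$$\mu(0<|f|\le t)\le2d(3h/H)^d\min\{1,(t/\Delta)^{1/s}\}\le Lt^a .$$
These laws therefore belong to $\mathcal P$.

Draw $\sigma$ uniformly, and draw $v$ uniformly modulo $H$. Let $x$ be uniform on the cube and put $x'=x+3he_1$. Let $\mathbb P_1$ be the joint law of all the variables, conditioned on $x-v\in Q$. Under $\mathbb P_1$, the point $x$ is still uniform and independent of the sample inputs, while $f(x)=\sigma\Delta$ and $f(x')=-\sigma\Delta$. The average excess risk is at least
$$\Delta\,(h/H)^d\;\mathbb P_1\big(x'\in[0,1]^d,\text{ and }g_n(x)\ne\sigma\text{ or }g_n(x')\ne-\sigma\big).\tag{9}$$

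**Step 2: the scales.** Let $j$ be a level, to be chosen later with $m\le j\le Cm$. Set $h=2^{j-J}$, where $J>j$ is the least integer for which
$$2^{dj}\Delta^2\le c_0\log j,\qquad c_0=1/(16\cdot6^d).$$
Take $n=2^{dJ}-1$. By minimality, $2^{dj}\Delta^2\asymp\log j$. It follows that $J-j\sim dj/(2s)$, that $\log n\asymp m$, and that
$$\Delta\asymp(\log\log n/n)^\beta,\qquad H/h\ge2^{aj/3}.$$
It now suffices to show that the probability in (9) is at least $\frac12-o(1)$.

Put $w=\lceil\log m\rceil$. By Proposition 2, with probability $1-o(1)$ the cells of each level $i\ge j$ have sides $\asymp2^{i-j}h$. In particular, $x'$ lies in the same cell of level $j+w$ as $x$ with probability $1-o(1)$. When it does, and the leaf of $x$ has level at least $j+w$, the two points get the same prediction and the event in (9) occurs.

**Step 3: change of measure.** Let $\mathbb P_0$ be the same law as $\mathbb P_1$, except that all labels are independent and fair. Let $A^*$ be the cell of level $j+\lfloor aj/4\rfloor\le J$ that contains $x$. With probability $1-o(1)$ it lies in the cube of side $2H$ centred at $x$.

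The number of inputs in that cube with $f\ne0$ is binomial with mean at most $2\cdot6^d2^{dj}$. It is therefore at most $4\cdot6^d2^{dj}$ with probability $1-o(1)$. On these events, given everything except the labels, the likelihood ratio of the labels in $A^*$ has second moment
$$\prod_{i\in A^*}\big(1+f(U_i)^2\big)\le\exp\big(4\cdot6^d\,2^{dj}\Delta^2\big)\le j^{1/4}.$$
By Cauchy–Schwarz, every event $\mathcal F$ that involves no labels outside $A^*$ satisfies
$$\mathbb P_1(\mathcal F)\le j^{1/8}\sqrt{\mathbb P_0(\mathcal F)}+o(1).\tag{10}$$

**Step 4: choice of level.** The probabilities $p_i$ of Proposition 6 do not depend on $n$, because the rule is cellular. Let $I=\{m+w,\dots,m+\lfloor am/4\rfloor\}$.

*Case 1: $\sum_{i\in I}p_i\ge\sqrt m$.* Take $j=m$. Let $\mathcal F$ be the event that no cell containing $x$ with level in $I$ would stop. Proposition 6 gives $\mathbb P_0(\mathcal F)\le C/\sqrt m$, and (10) gives $\mathbb P_1(\mathcal F)=o(1)$. So the leaf of $x$ has level at least $j+w$ with probability $1-o(1)$. By Step 2, the probability in (9) is $1-o(1)$.

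*Case 2: $\sum_{i\in I}p_i<\sqrt m$.* The set $I$ contains at least $cm/w$ disjoint runs of $2w+1$ levels. Choose a run $\{j-w,\dots,j+w\}$ on which $\sum p_i\le Cw/\sqrt m$. By a union bound and (10), with $\mathbb P_1$-probability $1-o(1)$ no cell containing $x$ at these levels would stop.

Let $\tilde g(x)$ be the prediction obtained by starting the rule at the cell of level $j-w$ containing $x$. It uses only the labels in that cell. Their conditional likelihood ratio has second moment at most $\exp(2^{-dw}c_0\log j)=1+o(1)$, so their laws under $\mathbb P_1$ and $\mathbb P_0$ are $o(1)$ apart in total variation. Under $\mathbb P_0$, the prediction $\tilde g(x)$ is independent of $\sigma$. Therefore
$$\mathbb P_1(\tilde g(x)\ne\sigma)=\tfrac12+o(1).$$

Outside events of probability $o(1)$, one of two things happens. Either the leaf of $x$ lies above the run, and the event in (9) occurs by Step 2. Or it lies below the run, and $g_n(x)=\tilde g(x)$. The probability in (9) is thus at least $\frac12-o(1)$. ∎

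### B.10 Proof of Theorem 8

**Step 1: messages can be delivered.** Condition on the unordered set of inputs, so that their order in the list is uniformly random. Fix a message $m\le\log_2n$ and a set of $N'\ge n^\beta$ inputs cut out by a rectangle. Put $\bar q=q(N')$.

Consider $\bar q^{\,3}$ candidate cuts along the last coordinate, starting at the median and spaced $2\bar q+1$ ranks apart. They all lie within $3\bar q^{\,4}=N'^{\,o(1)}$ ranks of the median. For large $n$, each resulting piece has a modulus $q$ with $m<q\le\bar q$.

The groups of $\bar q$ points immediately below and above the candidates are pairwise disjoint. They are also disjoint from the $\bar q$ lowest and $\bar q$ highest points of the set. The relative orders within all these groups are therefore independent and uniform.

Condition on the orders within the two extreme groups. For each candidate, the value $\alpha'$ of the lower piece and the value $\alpha$ of the upper piece remain independent and uniform. So the candidates deliver $m$ to both sides independently, each with probability at least $\bar q^{\,-2}$. All of them fail with probability at most $e^{-\bar q}$.

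Rectangles cut out at most $(n+1)^{2d}$ sets, and $\bar q/\log n\to\infty$. By a union bound, with probability at least $1-1/n$ every such set can deliver every such message.

**Step 2: every branch stops in time.** Let $k=k(n)$ and $\delta=n^{-\beta}$. Grow the tree to depth $k$, ignoring the option to stop. This tree does not depend on the labels. Work on the events of Step 1 and Proposition 2. The cells of depth $k$ then have $\asymp\delta^{-2}$ points, and $f$ varies by at most $C\delta$ on each.

A child of a cell with $N$ points has at least $2^{-(2s+d)}N$ points, so its value of $k(\cdot)$ is at least $k(N)-1$. If the root's counter is $\rho_0\le k$, the counter at depth $j$ is therefore $\max\{\rho_0-j,0\}$.

By (2) and a union bound, with probability at least $1-1/n$ every nonempty set $B$ cut out by a rectangle has
$$|\bar Y_B-\mathbb E[\bar Y_B\mid\text{inputs}]|\le C\sqrt{\log n/N_B}.$$
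If $B$ lies in a cell $A$ of depth $k$, this gives $|\bar Y_B-\bar Y_A|\le C\sqrt{\log n/N_B}$. Since $\log N_A\asymp\log n$, test (1) passes for large $n$. All leaves therefore have depth at most $k$.

**Step 3: the risk.** The root's message is uniform on $\{0,\dots,q(n)-1\}$, so $\mathbb P(\rho_0<k)\le k/q(n)$.

If $\rho_0=k$, the leaves are exactly the cells of depth $k$. Given the inputs, (2) shows that the majority in such a cell misclassifies a point with $|f(x)|=t\ge2C\delta$ with probability at most $e^{-ct^2/\delta^2}$. Summing (3) over dyadic ranges of $t$ gives a cost of $O(\delta^{1+a})$.

If $\rho_0<k$, let $x$ be misclassified by its leaf $A$, and let $B$ be its cell of depth $k$. By test (1),
$$|f(x)|\le|f(x)-\bar Y_A|\le|f(x)-\bar Y_B|+|\bar Y_B-\bar Y_A|\le C\delta\log n .$$
By (3), this case costs at most $C(\delta\log n)^{1+a}k/q(n)$. That is $o(\delta^{1+a})$, because $q(n)$ grows faster than any power of $\log n$. Since $\delta^{1+a}=n^{-r}$, the upper bound follows.

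**Step 4: the lower bound.** This is the usual hypercube argument, as in Audibert and Tsybakov (2007). Use the bumps of Section B.9 with $v=(h,\dots,h)$, and give each period its own independent sign. The Hölder and margin bounds are unchanged.

Choose $h\asymp n^{-1/(2s+d)}$ small enough that flipping one sign changes the law of the sample by at most $Cnh^d\Delta^2\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any classifier errs at each point where $|f|=\Delta$ with average probability at least $1/4$. Its average excess risk is therefore at least
$$\tfrac12\Delta(h/H)^d\asymp\Delta^{1+a}\asymp n^{-r}.$$
∎
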